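\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\env}{\mathtt{env}}
\newcommand{\out}{\mathtt{out}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}

\title{A Shorter Proof that Random Delays Give Timing Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Ratliff and Vadhan's framework for differential privacy against timing attacks says that an output-conditionally timing-stable program, followed by a suitable random delay, is timing-private. We give a shorter, self-contained proof for arbitrary input metrics and privacy measures, with no loss in the parameters. The original proof rebuilds two executions, including their intermediate environments, around a coupling of runtimes. We eliminate this construction. What remains is one observation about a single execution and one use of each axiom of a privacy measure. The averaging idea is not new; the gain is in the steps removed. We also show that the definition of a delay program must be read as the original proof uses it, since its literal wording makes the theorem false.
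\end{abstract}

\section{Introduction}
A program whose output is differentially private~\cite{DMNS06} may still disclose its input through the time it takes to answer. Haeberlen, Pierce, and Narayan demonstrated such attacks and proposed holding the answer back for a random time~\cite{HPN11}. Ratliff and Vadhan turned this proposal into a theorem~\cite[Theorem~49]{RV24}.\footnote{Statement numbers refer to the arXiv version of~\cite{RV24}.} Suppose that, given the output, a program's runtimes on close inputs can be coupled to differ by at most $t$. If we append a delay that hides shifts of size at most $t$, then the total runtime is private given the output.

The probabilistic idea behind the theorem has a longer history. Song, Wang, and Chaudhuri showed that Laplace noise hides the difference between two distributions that can be coupled at bounded distance~\cite{SWC17}. The shift-reduction lemma of Feldman, Mironov, Talwar, and Thakurta treats general noise under R\'enyi divergence~\cite{FMTT18}, and Pierquin, Bellet, Tommasi, and Boussard used it to generalize the mechanism of Song et al.~\cite{PBTB24}. Kawamoto and Murakami showed that privacy for an $f$-divergence extends from related inputs to input distributions coupled along the relation~\cite{KM19}. These results concern particular families of divergences and do not model execution environments. Later papers build on the timing framework~\cite{RV25,KPK26,CNS26}, but the only proof of the general theorem that we know of is the original one.

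\subsection{Our Results}
We reprove the theorem (Theorem~\ref{thm:main}) directly from the definitions, using no lemma from~\cite{RV24} or elsewhere.

The original proof first samples a pair of runtimes from the coupling. It then conditions each of the two intermediate execution environments on the corresponding runtime and output, and reassembles each execution through a chain of three distributional identities. The passage from there to the privacy bound is left implicit. We work in the opposite order. We first observe that, within a \emph{single} execution, the delay is independent of the preceding runtime given the output. This disposes of the environment before anything is coupled, so no environment has to be resampled and no execution has to be rebuilt. The privacy bound then takes one displayed line and an average. The proof also allows the delay distribution to depend on the output.

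The original argument is already short, and ours is a simplification of it rather than a different method. In particular, averaging over the coupling is the idea used in the works above. The ingredients that we keep are all needed: the theorem fails if the delay may depend on the environment, or if either axiom of a privacy measure is dropped (Appendix~\ref{app}).

The statement needs one clarification. As printed, the definitions in~\cite{RV24} test a delay only against nonnegative shifts in the time domain, and can be read as letting its distribution vary with the environment. On that reading the theorem is false. We use the hypothesis on which the original proof relies (Remark~\ref{rem:reading}). In the RAM model, its condition on shifts is necessary as well as sufficient (Lemma~\ref{lem:converse}).

\subsection{Future Work}
On physical hardware, the duration of a delay may depend slightly on the state left by the preceding computation. Example~\ref{ex:env} shows that unrestricted dependence destroys privacy. It would be useful to find bounds on this dependence that can be certified for real machines.

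\section{Preliminaries}
The definitions in this section are those of~\cite{RV24}.

\subsection{Models of Computation}
A computational model specifies a set $\cE$ of execution environments and a time domain $\cT\subseteq\mathbb{R}_{\ge0}$. Running a randomized program $P:\cX\times\cE\to\cY\times\cE$ on an input $x$ in an environment $\env$ produces an output $\out(P(x,\env))\in\cY$ and a runtime $T_P(x,\env)\in\cT$. We only consider environments that are compatible with the input, and we regard runtimes as real random variables. For an output $y$ of positive probability,\footnote{If outputs are continuous, one may use regular conditional distributions instead. Equation~\eqref{eq:fresh} then supplies a version for the chained program from any version for $P_1$, and the proof is unchanged.} we write
\[
T_P(x,\env\mid y)
\]
for the runtime conditioned on $\out(P(x,\env))=y$.

\begin{definition}[Chaining {\cite[Def.~44]{RV24}}]\label{def:chain}
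For chaining-compatible programs $P_1$ and $P_2$, the program $P_2\circ P_1$ runs $P_1$ and then runs $P_2$ on the output of $P_1$ in a possibly random environment $\env_2$. It returns the output of $P_2$, and its runtime is the sum of the two runtimes and a constant $c$. The output of $P_1$, the runtime of $P_1$, and $\env_2$ may be arbitrarily correlated, but the coins of $P_2$ are independent of this triple.
\end{definition}

Writing $P_2\circ P_1$ presupposes that the programs are chaining-compatible.

\subsection{Distance Metrics and Privacy Measures}
Closeness of inputs is measured by an arbitrary function $d_\cX$ on pairs of inputs; no metric axiom is required. Closeness of distributions is measured as follows.

\begin{definition}[Privacy Measure {\cite[Def.~16]{RV24}}]\label{def:measure}
A \emph{privacy measure} $M$ assigns to the distributions of two random variables $X,X'$ on a common space an element $M(X,X')$ of a partially ordered set, subject to two axioms.
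\begin{enumerate}
\item (\emph{Post-processing}). $M(g(X),g(X'))\le M(X,X')$ for each measurable function $g$.
\item (\emph{Joint convexity}). If $M(X_i,X'_i)\le d$ for all $i\in\mathcal{I}$, and $I$ is an independent random index in $\mathcal{I}$, then the mixtures satisfy $M(X_I,X'_I)\le d$.
\end{enumerate}
\end{definition}

An example is
\[
H_\varepsilon(X,X')=\sup_S\bigl(\Pr[X\in S]-e^\varepsilon\Pr[X'\in S]\bigr).
\]
The bound $H_\varepsilon\le\delta$ is the inequality of $(\varepsilon,\delta)$-differential privacy, written $D_\infty^\delta\le\varepsilon$ in~\cite{RV24}. The measure $H_0$ is total variation distance.

\subsection{Timing Stability and Timing Privacy}
Both notions compare runtimes conditioned on a common output (``OC'' stands for output-conditional). Call a tuple $(x,\env,x',\env',y)$ \emph{$d_1$-admissible} for $P$ if $d_\cX(x,x')\le d_1$ and $y$ is a possible output of both $P(x,\env)$ and $P(x',\env')$.

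\begin{definition}[OC Timing Stability {\cite[Def.~25]{RV24}}]\label{def:stable}
A program $P$ is \emph{$(d_1\mapsto t)$-OC timing stable} if, for each $d_1$-admissible tuple, there is a coupling $(\tilde r,\tilde r')$ of $T_P(x,\env\mid y)$ and $T_P(x',\env'\mid y)$ (that is, a random pair with these marginal distributions) such that $|\tilde r-\tilde r'|\le t$ almost surely.
\end{definition}

\begin{definition}[Timing Privacy {\cite[Def.~31]{RV24}}]\label{def:private}
A program $P$ is \emph{$(d_1\mapsto d_2)$-timing-private} with respect to $d_\cX$ and $M$ if each $d_1$-admissible tuple satisfies
\[
M\bigl(T_P(x,\env\mid y),\,T_P(x',\env'\mid y)\bigr)\le d_2.
\]
\end{definition}

\section{Timing-Private Delay Programs}
A delay program returns its input after a random time, chosen to mask any small difference between two runtimes.

\begin{definition}[Timing-Private Delay Program, cf.\ {\cite[Defs.~37 and~40]{RV24}}]\label{def:delay}
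A program $P:\cY\times\cE\to\cY\times\cE$ is a \emph{$(t\mapsto d)$-timing-private delay program} with respect to $M$ if the following hold for each input $y$.
\begin{enumerate}
\item In every environment, $P$ outputs $y$ with probability $1$, and its runtime has the same distribution $\Phi_y$.
\item If $T\sim\Phi_y$, then $M(T,T+s)\le d$ whenever $s$ is a difference of two elements of $\cT$ and $|s|\le t$.
\end{enumerate}
\end{definition}

\begin{remark}\label{rem:reading}
Definition~\ref{def:delay} makes two points explicit. The proof in~\cite{RV24} relies on both.
\begin{enumerate}
\item[(a)] The distribution does not vary with the environment. The original proof fixes a single $\Phi$ for all inputs and environments, which is a special case.
\item[(b)] The shift $s$ ranges over differences of runtimes, of either sign, like the shifts in~\cite{FMTT18}. The printed definition mentions only $s\in\cT$, but the original proof applies it to any two runtimes at distance at most $t$.
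\end{enumerate}
Post-processing by translations gives $M(T,T-s)=M(T+s,T)$. So for $\cT=\mathbb{N}$ or $\cT=\mathbb{R}_{\ge0}$, point (b) just asks for the printed inequality with the arguments in both orders, and adds nothing when $M$ is symmetric. Neither point affects the applications in~\cite{RV24}, whose delay has one fixed distribution and is analyzed in both orders. Neither can be omitted (Examples~\ref{ex:env} and~\ref{ex:sign}).
\end{remark}

\section{Chaining Timing-Stable Programs with Delays}
We now prove the main theorem.

\begin{theorem}[{\cite[Theorem~49]{RV24}}]\label{thm:main}
Suppose that $P_1:\cX\times\cE\to\cY\times\cE$ is $(d_1\mapsto t_1)$-OC timing stable with respect to $d_\cX$, and that $P_2:\cY\times\cE\to\cY\times\cE$ is a $(t_1\mapsto d_2)$-timing-private delay program with respect to a privacy measure $M$. Then $P_2\circ P_1$ is $(d_1\mapsto d_2)$-timing-private with respect to $d_\cX$ and $M$.
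\end{theorem}

\begin{proof}
In any one execution of $P_2\circ P_1$, let $Y$ and $R$ be the output and runtime of $P_1$, and let $D$ be the runtime of $P_2$. The chain outputs $Y$ at time $R+c+D$. Since $P_2$ uses independent coins,
\begin{equation}\label{eq:fresh}
\Pr[D\in\cdot\mid Y,R,\env_2]=\Phi_Y(\cdot).
\end{equation}
Hence, given $Y=y$, the delay $D$ has distribution $\Phi_y$ and is independent of $R$.

Fix a tuple $(x,\env,x',\env',y)$ that is $d_1$-admissible for the chain, and thus for $P_1$. Take the coupling $(\tilde r,\tilde r')$ given by the stability of $P_1$, and an independent $T\sim\Phi_y$. By the previous paragraph, the chain's two conditional runtimes are distributed as $\tilde r+c+T$ and $\tilde r'+c+T$. For fixed $r,r'\in\cT$ with $|r-r'|\le t_1$, post-processing by $u\mapsto r+c+u$ gives
\[
M(r+c+T,\;r'+c+T)\;\le\;M\bigl(T,\;T+(r'-r)\bigr)\;\le\;d_2 .
\]
Joint convexity with index $I=(\tilde r,\tilde r')$ now yields $M(\tilde r+c+T,\ \tilde r'+c+T)\le d_2$.
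\end{proof}

\appendix
\section{Necessity of the Hypotheses}\label{app}
This appendix justifies the form of the statement and plays no part in its proof. We work in the RAM model of~\cite{RV24}. There $\cT=\mathbb{N}$ counts instructions, programs can draw uniform integers and idle for a chosen number of steps, and chaining adds a constant $c\ge0$ to the runtime and leaves memory unchanged. Throughout, $P_1$ takes a bit $x$ as input, and the two inputs are at distance $1$.

\begin{lemma}\label{lem:converse}
Let $P_2$ be a RAM program satisfying item~1 of Definition~\ref{def:delay}. If $P_2\circ P_1$ is $(1\mapsto d)$-timing-private for every $(1\mapsto t)$-OC timing stable RAM program $P_1$, then $P_2$ also satisfies item~2.
\end{lemma}

\begin{proof}
Fix $y$ and an integer $s$ with $|s|\le t$. Let $P_1$ output the hardcoded value $y$, and pad its two branches so that it runs in time $a+sx$ for a large constant $a$. This program is $(1\mapsto t)$-OC timing stable. For $T\sim\Phi_y$, post-processing and the privacy of the chain give
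\[
M(T,T+s)\le M(a+c+T,\;a+s+c+T)\le d.\qedhere
\]
\end{proof}

\begin{example}[Environment-Dependent Delays]\label{ex:env}
Let $P_1$ store $x$ in memory cell $0$ and return the empty output, in constant time. It is $(1\mapsto1)$-OC timing stable. Fix $N\ge2$. Let $P_2$ draw $U$ uniformly from $\{0,\dots,N-1\}$ and return its input. Apart from a constant overhead, it takes $U$ steps if cell $0$ holds $0$, and $U+N$ steps otherwise.

In each environment, the runtime $T$ of $P_2$ is uniform on $N$ consecutive integers, so $H_0(T,T\pm1)=1/N$. Yet the runtimes of $P_2\circ P_1$ on inputs $0$ and $1$ have disjoint supports.
\end{example}

\begin{example}[Testing Only Shifts in $\cT$]\label{ex:sign}
Let $P_1$ return the empty output in time $a+x$, so that it is $(1\mapsto1)$-OC timing stable. Fix $n\ge2$ and $\delta=1/(2^n-1)$. Let $P_2$ return its input after a constant plus $K$ steps, where
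\[
\Pr[K=k]=2^k\delta\qquad(0\le k\le n-1).
\]
This can be implemented by one uniform draw from $2^n-1$ values and a padded decision tree. We have $\Pr[K=0]=\delta$, and $\Pr[K=k]\le2\Pr[K+1=k]$ for all $k\ge1$. Hence $H_{\ln2}(K,K+s)\le\delta$ for $s\in\{0,1\}$, which is all that the printed definition asks when $t=1$.

However, on input $1$ the chain attains its largest runtime with probability $2^{n-1}\delta>1/2>\delta$, and on input $0$ that runtime is impossible. So the chain is not $(1\mapsto\delta)$-timing-private with respect to $H_\varepsilon$ for any $\varepsilon$.

For unusual time domains, differences matter even when $M$ is symmetric. If we restrict to programs that take at least two steps and set $\cT=\mathbb{N}\setminus\{1\}$, then the only $s\in\cT$ with $s\le1$ is $0$. A constant delay passes this test with $H_0=0$, but chaining it after $P_1$ reveals $x$.
\end{example}

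\begin{example}[Dropping an Axiom]\label{ex:axioms}
Let $P_1$ ignore its input and return the empty output after a time that is uniform on $\{a,a+1\}$, where $a\ge1$. It is $(1\mapsto0)$-OC timing stable. Let $P_2$ return its input in constant time $k$, and consider
\[
M_1(X,X')=\Pr[X\ne k],\qquad M_2(X,X')=1-\sup_z\Pr[X=z].
\]
The map $M_1$ is jointly convex because it is linear under mixtures. The map $M_2$ satisfies post-processing because $\Pr[g(X)=g(z)]\ge\Pr[X=z]$. For either map, $P_2$ meets Definition~\ref{def:delay} with $t=d=0$. On the runtimes of the chain, however, $M_1=1$ and $M_2=1/2$. Thus neither axiom of Definition~\ref{def:measure} suffices for Theorem~\ref{thm:main} on its own.
\end{example}

\end{document}
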